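\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\real}{Re}

\begin{document}

\title{Energy-preserving transfers and the uncomputability of the real stability radius of dissipative-Hamiltonian systems under time-varying structured perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
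\maketitle

\begin{abstract}
In this paper, we study the structured distance to asymptotic instability of a real dissipative-Hamiltonian system $\dot x=(J-R)Qx$ when the perturbation $B\Delta B^T$ of $J-R$ may depend on time. Here $B$ is a given restriction matrix. The matrix $\Delta(t)$ is a single real full block, constrained only by its norm and by the requirement that the structure be preserved. We prove that no algorithm approximates this distance within any constant factor, even for $Q=I$ and integer matrices $J,R,B$ of one fixed (large) size. This holds when $J$ alone is perturbed and when $J$ and $R$ are perturbed together, in the Frobenius norm and in the spectral norm. The main tool is a rigidity theorem for oscillators that move between prescribed rest positions. If these positions satisfy a balance condition, then conservation of the total energy determines the whole motion and imposes separate quadratic equations on each oscillator.
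\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we consider the robust asymptotic stability of real dissipative-Hamiltonian (DH) systems
\begin{equation}\label{eq:DH}
\dot x(t)=(J-R)Qx(t),
\end{equation}
where $J,R,Q\in\R^{n,n}$ satisfy $J^T=-J$, $R=R^T\succeq0$ and $Q=Q^T\succ0$. Given a restriction matrix $B\in\R^{n,r}$, the perturbed system is
\begin{equation}\label{eq:pert}
\dot x(t)=\big(J-R+B\Delta(t)B^T\big)Qx(t),\qquad \Delta(t)=\Delta_J(t)-\Delta_R(t)\in\R^{r,r},
\end{equation}
with $\Delta_J$ skew-symmetric and $\Delta_R$ symmetric. The perturbation preserves the structure if $R+B\Delta_R(t)B^T\succeq0$. In that case the energy $x^TQx$ cannot increase, however fast $\Delta$ varies, but it may fail to tend to zero. The smallest size of a perturbation for which this happens is the \emph{structured distance to asymptotic instability}, or \emph{structured stability radius}. There are three natural tasks.
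\begin{enumerate}
\item \emph{Evaluation}: compute the radius to a prescribed accuracy.
\item \emph{Certification}: compute a lower bound that is within a constant factor of the radius.
\item \emph{Destabilization}: search, for as long as necessary, for an upper bound that is within a constant factor of the radius.
\end{enumerate}

These tasks have been studied extensively for constant perturbations. Mehl, Mehrmann and Sharma treated complex perturbations of one coefficient at a time in~\cite{MMS16}, and real perturbations of $R$ in~\cite{MMS17}. Baghel, Gillis and Sharma~\cite{BGS21} introduced the radius for joint perturbations of $J$ and $R$, real or complex, and approached it through dissipative mappings. They left its efficient computation for future work. Further formulas and algorithms appear in~\cite{AMM18,BMPS25,BMPS26}. For constant perturbations and rational data, these radii are computable in principle, because they are defined by first-order formulas over the real numbers~\cite{Tar51}.

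In many models, however, the interconnection and the damping change during operation. Switched converters, variable transmissions and speed-dependent gyroscopic forces are examples. For unstructured complex perturbations, time dependence does not change the stability radius~\cite[Chapter~5]{HP05}. For unstructured real perturbations, the constant radius is given by the formula of~\cite{Qiu95}, while the time-varying one can be smaller and is studied through Lyapunov exponents~\cite{HP05,Wir98}. One might expect the DH structure to help here, since all the systems~\eqref{eq:pert} share a known quadratic Lyapunov function.

We show that, for real time-varying structure-preserving perturbations, none of the three tasks can be carried out by an algorithm.

Several related negative results are known. Asymptotic stability under switching among many matrices with negative semidefinite symmetric parts is NP-hard to decide~\cite{GO09}. Boundedness of the solutions of switched linear systems is undecidable in discrete time~\cite{BT00} and in continuous time~\cite{US27}. Global asymptotic stability is undecidable for saturated linear systems~\cite{BBKT01} and for homogeneous polynomial vector fields~\cite{SLL26}. In these works the computation is stored in a list of admissible matrices or in a prescribed nonlinear vector field. Neither is available in~\eqref{eq:pert}, where $\Delta(t)$ ranges over a full ball of structured matrices, and where boundedness is automatic. For example, a skew-symmetric $\Delta$ with $\|\Delta\|_F\le\delta$ imposes just two scalar conditions on $y=B^TQx$ and $u=\Delta y$, namely
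\begin{equation}\label{eq:two}
u^Ty=0\qquad\text{and}\qquad\sqrt2\,\|u\|\le\delta\|y\|.
\end{equation}
Moreover, to rule out approximation, an encoding must keep working when $\delta$ is multiplied by a large factor. We are not aware of an earlier uncomputability result for a stability radius with one full block.

\subsection{Contributions and outline of the paper}

Our main result is Theorem~\ref{thm:main}. From a Turing machine and an integer $\Gamma\ge1$, we construct an asymptotically stable DH system with $Q=I$ and a restriction matrix $B$. All matrices have integer entries, and their sizes depend neither on the machine nor on $\Gamma$. The time-varying structured radius is at most $1$ if the machine runs forever from some configuration, and at least $\Gamma$ otherwise. The statements about the three tasks follow in Corollary~\ref{cor:main}.

The two conditions in~\eqref{eq:two} play different roles in the proof. The inequality is only used at the zeros of an internal clock signal. There it yields linear equations on the state, and these are the same for all $\delta\le\Gamma$. The equation expresses conservation of energy. We choose the linear equations so that, between two zeros of the clock, every energy-preserving motion minimizes a strictly convex functional. The motion is then a sum of known sinusoids, and conservation of energy splits, frequency by frequency, into as many quadratic equations as we need.

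In Section~\ref{sec:prelim}, we collect some preliminary results. In Section~\ref{sec:runs}, we describe Turing machines by bilinear equations of fixed size. The rigidity theorem is proved in Section~\ref{sec:transfer}, where it is also used to realize arbitrary bilinear equations. In Section~\ref{sec:radius}, we apply these results to DH systems.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\otimes$ for the Kronecker product, and $e_1$ for the first unit vector. The symmetric part of $A$ is $A_H=(A+A^T)/2$, and $A\succeq0$ means that $A$ is symmetric positive semidefinite. A tuple of vectors $(a,b,\dots)$ stands for the column obtained by stacking them. Throughout,
\[
W=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad\text{so that}\qquad e^{\theta W}=\cos\theta\,I_2+\sin\theta\,W.
\]
Solutions of differential equations are locally absolutely continuous on $[0,\infty)$ and satisfy the equation almost everywhere.

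\section{Preliminaries}\label{sec:prelim}

In this section, we recall two known results and prove two elementary lemmas. We start with the solution of the real skew-symmetric mapping problem, which can be verified directly.

\begin{lemma}[see \cite{MMT08}]\label{lem:skew}
Let $u,y\in\R^r$ with $y\ne0$ and $u^Ty=0$. Then $\Delta=(uy^T-yu^T)/\|y\|^2$ is skew-symmetric, has rank at most two, and satisfies $\Delta y=u$ and $\|\Delta\|_F=\sqrt2\,\|u\|/\|y\|$.
\end{lemma}

By a Turing machine we mean a deterministic machine with one tape that is infinite in both directions. A configuration consists of a state, a head position and an arbitrary tape content, which may have infinitely many nonblank cells. The machine is \emph{immortal} if it runs forever from some configuration, and \emph{mortal} otherwise.

\begin{theorem}[Hooper \cite{Hoo66}]\label{thm:hooper}
No algorithm decides whether a given Turing machine is immortal.
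\end{theorem}

The next lemma is a standard form of the invariance principle; compare~\cite{BJN12}.

\begin{lemma}\label{lem:alt}
Let $\mathcal A\subset\R^{n,n}$ be a compact convex set with $A_H\preceq0$ for all $A\in\mathcal A$. Consider the solutions of $\dot x=A(t)x$ for all measurable $A:[0,\infty)\to\mathcal A$. If none of them has constant nonzero norm, then there are $C,\gamma>0$ such that all of them satisfy $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$.
\end{lemma}

\begin{proof}
The norm of each solution is nonincreasing. If the supremum of $\|x(T)\|/\|x(0)\|$ over all nonzero solutions is less than $1$ for some $T$, then the estimate follows by iteration.

Otherwise there are $A_l$ and solutions $x_l$ with $\|x_l(0)\|=1$ and $\|x_l(l)\|\ge1-1/l$. The $x_l$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $x_l\to x$ locally uniformly and $A_l\to A$ in the weak$^*$ topology of $L^\infty$. Since $\mathcal A$ is closed and convex, $A(t)\in\mathcal A$ almost everywhere. Passing to the limit in $x_l(t)=x_l(0)+\int_0^tA_lx_l$ shows that $x$ is a solution, and $\|x(t)\|\equiv1$.
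\end{proof}

We close the section by writing a bilinear form as a compression of a rotation with a rational generator.

\begin{lemma}\label{lem:rot}
Given $F\in\Q^{N,N}$ and $k\in\Q$, one can compute $M\in\Q^{10N,N}$ and a skew-symmetric $\Omega\in\Q^{10N,10N}$ such that $M^Te^{-\pi\Omega}M=\sin(\pi k)F$.
\end{lemma}

\begin{proof}
Let $\Omega_0=\diag(0,W,-W/2)\in\Q^{5,5}$, so that $U:=e^{-\pi\Omega_0}=\diag(1,-I_2,W)$. The vectors $a=(1,1,0,1,0)$ and $b=\frac14(1,-1,0,0,2)$ satisfy
\[
a^TUa=b^TUb=b^TUa=0,\qquad a^TUb=1.
\]
Hence $M_0=a\otimes I_N+b\otimes F$ satisfies $M_0^T(U\otimes I_N)M_0=F$. With $e_1\in\R^2$, take
\[
M=e_1\otimes M_0,\qquad \Omega=(\tfrac12-k)W\otimes I_{5N}+I_2\otimes\Omega_0\otimes I_N.
\]
Then $e^{-\pi\Omega}=e^{-\pi(1/2-k)W}\otimes U\otimes I_N$, and $e_1^Te^{-\pi(1/2-k)W}e_1=\sin(\pi k)$.
\end{proof}

\section{Characterization of immortality by bilinear equations}\label{sec:runs}

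In this section, we put Theorem~\ref{thm:hooper} into the form that we need. Given $F_1,\dots,F_m\in\Q^{N,N}$, we call a sequence $(v_l)_{l\ge0}$ in $\R^N$ a \emph{run} if
\begin{equation}\label{eq:run}
e_1^Tv_l=1\quad\text{and}\quad v_l^TF_jv_{l+1}=0\qquad\text{for all } l\ge0 \text{ and } j=1,\dots,m.
\end{equation}
The ingredients of the next proof are classical. The tape is stored in two real numbers as in~\cite{Moo90}, Hooper's theorem was applied to stability questions in~\cite{BBKT01}, and the transition table is stored by G\"odel's coprime moduli.

\begin{theorem}\label{thm:runs}
There are an odd integer $N$, an integer $m$, and an algorithm that takes a Turing machine $\cM$ and returns a rational number $C_0$ and matrices $F_1,\dots,F_m\in\Q^{N,N}$ with $\sum_jF_j=0$, such that the following hold.
\begin{enumerate}
\item If $\cM$ is immortal, then there is a run with $\|v_l\|\le C_0$ for all $l$.
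\item If $\cM$ is mortal, then there is no run.
\item In both cases, there is no constant run.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: real coordinates.} Label the states and the symbols by integers in $\{0,\dots,S-1\}$, with $0$ among the symbols, and let $b=2S$. Write a configuration as $(q,U,V)$. Here $q$ is the state, $U$ is the infinite word to the left of the head, read outwards, and $V$ is the word that starts at the head. The moves of $\cM$ are given by finitely many rules
\[
(q,u_1U,u_2V)\longmapsto(q',u_3U,u_4V),
\]
where $u_1,\dots,u_4$ are words of length at most two.

For a symbol $a$ let $f_a(x)=(x+2a)/b$, and for a finite word $u$ let $f_u$ be the corresponding composition. Every infinite word has a value in $[0,1]$ such that $\operatorname{val}(aU)=f_a(\operatorname{val}(U))$. Conversely, the intervals $f_a([0,1])\subset[0,1]$ are disjoint. So every $x\in[0,1]$ determines an infinite word, obtained by inverting the maps $f_a$ for as long as possible and continuing with zeros if this process stops. It satisfies $\operatorname{word}(f_a(x))=a\operatorname{word}(x)$.

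The affine maps $b^2f_{u_i}$ have integer coefficients in $[0,b^2]$. Together with $q$ and $q'$, these coefficients describe each rule by a tuple $\tau\in\{0,\dots,b^2\}^{10}$. Let $\cT$ be the set of these tuples. We say that $(q,x,y)\to(q',x',y')$ is a \emph{$\tau$-move} if $q=\tau_1$, $q'=\tau_2$, and there are $\hat x,\hat y\in[0,1]$ with
\[
b^2x=\tau_3\hat x+\tau_4,\quad b^2y=\tau_5\hat y+\tau_6,\quad b^2x'=\tau_7\hat x+\tau_8,\quad b^2y'=\tau_9\hat y+\tau_{10}.
\]
Using $\operatorname{val}$ in one direction and $\operatorname{word}$ in the other, $\cM$ is immortal if and only if there is an infinite chain of such moves with all tuples in $\cT$.

\emph{Step 2: a description of fixed size.} Let $P=(b^2+1)^{10}$ and define
\[
\iota(\tau)=1+\sum_{i=1}^{10}\tau_i(b^2+1)^{i-1},\qquad \mu(\tau)=1+\iota(\tau)\,P!,\qquad\Theta=\prod_{\tau\in\cT}\mu(\tau),\qquad H=\Theta+b^2.
\]
On $\{0,\dots,b^2\}^{10}$ the map $\iota$ is injective with values in $\{1,\dots,P\}$. A prime that divides two different numbers $\mu(\tau)$ and $\mu(\tau')$ divides $(\iota(\tau)-\iota(\tau'))P!$, and hence divides $P!$, which is impossible. So these numbers are pairwise coprime. Therefore a tuple $\tau\in\{0,\dots,b^2\}^{10}$ lies in $\cT$ if and only if $\tau_0\mu(\tau)=\Theta$ for some integer $\tau_0$, and then $0\le\tau_0\le H$.

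For points $\sigma=(h,\tau_0,\dots,\tau_{10},q,x,y)\in\R^{15}$, write $\sigma\to\sigma'$ if one of the following holds.
\begin{itemize}
\item \emph{Counting step}: $h'=h+1\le H$, $\ (q',x',y')=(q,x,y)$, and $\tau_i'-\tau_i\in\{0,1\}$ for $0\le i\le10$.
\item \emph{Executing step}: $h=H$, $\ h'=\tau_0'=\dots=\tau_{10}'=0$, $\ \tau_1,\dots,\tau_{10}\le b^2$, $\ \tau_0\mu(\tau)=\Theta$, and $(q,x,y)\to(q',x',y')$ is a $\tau$-move.
\end{itemize}
An infinite path contains infinitely many executing steps, since $h$ cannot increase forever. After the first of them, all $\tau_i$ are nonnegative integers, so every later executing step has $\tau\in\cT$. Thus an infinite path implies that $\cM$ is immortal.

Conversely, let $\cM$ be immortal. Before each move we can use $H$ counting steps to build up the required $\tau_0,\dots,\tau_{10}$. This gives an infinite path in $[0,H]^{15}$. Note also that $\sigma\to\sigma$ never holds, because every step changes $h$.

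\emph{Step 3: bilinear equations.} Replace each inequality $f\ge0$ above by $f=s^2$ with a new variable $s$, and each condition $f\in\{0,1\}$ by $f^2=f$. Summing squares describes each kind of step by one polynomial equation. The product of the two polynomials describes the relation $\sigma\to\sigma'$. Now introduce one variable for every intermediate result in the evaluation of this product. We obtain a system of equations of degree at most two, with integer coefficients, in a vector $w$ made of $\sigma$, $\sigma'$ and auxiliary variables. It is solvable for given $\sigma,\sigma'$ exactly when $\sigma\to\sigma'$.

The machine only affects the coefficients of this system, and not the number of variables or equations. If $\sigma\to\sigma'$ and $\sigma,\sigma'\in[0,H]^{15}$, then setting the auxiliary variables $s,\hat x,\hat y$ of the unused kind of step to zero gives a solution $w$ whose norm has a computable bound.

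Let $v=(1,w,\hat w)$ with $\hat w$ of the same size as $w$, so that $v$ has odd size $N$. We impose the following equations on $v_l=(1,w_l,\hat w_l)$ and $v_{l+1}$:
\begin{itemize}
\item $\hat w_l=w_{l+1}$;
\item the $\sigma'$-part of $w_l$ equals the $\sigma$-part of $w_{l+1}$;
\item $w_{l+1}$ solves the quadratic system, where one factor of each quadratic monomial is read from $\hat w_l$.
\end{itemize}
Because of the leading entries $1$, each equation has the form $v_l^TF_jv_{l+1}=0$. Append the negative of the sum of these matrices as a last, redundant, matrix $F_m$.

A run yields an infinite path, starting from the index $l=1$, and a constant run would yield $\sigma\to\sigma$. Conversely, a path in $[0,H]^{15}$ yields a run with a computable bound $C_0$. This completes the proof.
\end{proof}

\section{Characterization of energy-preserving transfers}\label{sec:transfer}

In this section, we show how one conservation law can enforce all the equations~\eqref{eq:run}.

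Let $p,q\in\R^d$. A \emph{transfer} from $p$ to $q$ is a function $\eta:[0,\pi]\to\R^d$ with Lipschitz derivative such that
\[
\eta(0)=p,\qquad\eta(\pi)=q,\qquad\dot\eta(0)=\dot\eta(\pi)=0.
\]
For a parameter $0<k<1$, we put $\kappa=1-k^2$ and define
\begin{equation}\label{eq:EPhi}
E_k[\eta]=\|\eta\|^2+\frac{\|\dot\eta\|^2}{\kappa},\qquad
\Phi_k(p,q)=\frac{k}{\sin\pi k}\Big(\cos(\pi k)\big(\|p\|^2+\|q\|^2\big)+2p^Tq\Big).
\end{equation}
We call the pair $(p,q)$ \emph{$k$-matched} if
\begin{equation}\label{eq:matched}
\|p\|=\|q\|\qquad\text{and}\qquad p^Tq=-\cos(\pi k)\|p\|^2.
\end{equation}
Finally, let
\begin{equation}\label{eq:psi}
\psi(t)=\frac{\sin(k(\pi-t))\,p-\sin(kt)\,q}{\sin\pi k},\qquad\eta_*(t)=\cos t\,\psi(t)-\sin t\,\dot\psi(t).
\end{equation}
Since $\ddot\psi=-k^2\psi$, we have
\begin{equation}\label{eq:deta}
\dot\eta_*=-\kappa\sin t\,\psi,\qquad\ddot\eta_*+\kappa\eta_*=-2\kappa\sin t\,\dot\psi.
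\end{equation}
As $\psi(0)=p$ and $\psi(\pi)=-q$, the function $\eta_*$ is a transfer from $p$ to $q$. We call it the \emph{canonical transfer}. For a matched pair it is an arc of a hypocycloid, the classical curve of fastest descent through a homogeneous ball~\cite{Ven66}. We will need an exact identity that is valid for all pairs.

For a continuous function $f$ on $[0,\pi]$ with $f(t)-f(0)=O(t^2)$ and $f(t)-f(\pi)=O((\pi-t)^2)$, define
\[
\cI(f)=\int_0^\pi\Big(f(t)-\frac{1+\cos t}{2}f(0)-\frac{1-\cos t}{2}f(\pi)\Big)\frac{dt}{\sin^2t}.
\]
The functional $\cI$ is linear and vanishes on constants. It is defined on $E_k[\eta]$ for every transfer $\eta$, because $\dot\eta$ is Lipschitz and vanishes at both ends.

\begin{lemma}\label{lem:identity}
Every transfer $\eta$ from $p$ to $q$ satisfies
\begin{equation}\label{eq:identity}
\cI(E_k[\eta])=-\Phi_k(p,q)+\int_0^\pi\frac{E_k[\eta-\eta_*]}{\sin^2t}\,dt.
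\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta=\eta-\eta_*$. Then $\vartheta=O(\sin^2t)$ and $\dot\vartheta=O(\sin t)$. By~\eqref{eq:deta},
\[
E_k[\eta]=E_k[\eta_*]+2\big(\eta_*^T\vartheta-\sin t\,\psi^T\dot\vartheta\big)+E_k[\vartheta],
\]
and the last two terms vanish at both ends. Since $\frac{d}{dt}(\psi/\sin t)=-\eta_*/\sin^2t$, we have
\[
\frac{\eta_*^T\vartheta-\sin t\,\psi^T\dot\vartheta}{\sin^2t}=-\frac{d}{dt}\,\frac{\psi^T\vartheta}{\sin t},
\]
whose integral over $(0,\pi)$ is zero. It remains to show that $\cI(E_k[\eta_*])=-\Phi_k(p,q)$.

Put $g=\|\psi\|^2$, so that $\dot g=2\psi^T\dot\psi$ and $\ddot g=2(\|\dot\psi\|^2-k^2\|\psi\|^2)$. From~\eqref{eq:psi} and~\eqref{eq:deta},
\begin{equation}\label{eq:Eg}
E_k[\eta_*]=g-\sin t\cos t\,\dot g+\tfrac12\sin^2t\,\ddot g.
\end{equation}
Hence the integrand of $\cI(E_k[\eta_*])$ has the antiderivative
\[
-g\cot t+\frac{\dot g}{2}+g(0)\frac{1+\cos t}{2\sin t}-g(\pi)\frac{1-\cos t}{2\sin t}.
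\]
This function tends to $-\dot g(0)/2$ as $t\to0$, and to $-\dot g(\pi)/2$ as $t\to\pi$. By~\eqref{eq:psi},
\begin{equation}\label{eq:gdot}
\frac{\dot g(0)}{2}=-\frac{k\big(\cos(\pi k)\|p\|^2+p^Tq\big)}{\sin\pi k},\qquad
\frac{\dot g(\pi)}{2}=\frac{k\big(\cos(\pi k)\|q\|^2+p^Tq\big)}{\sin\pi k}.
\end{equation}
Thus $\cI(E_k[\eta_*])=(\dot g(0)-\dot g(\pi))/2=-\Phi_k(p,q)$.
\end{proof}

We can now prove the rigidity theorem.

\begin{theorem}\label{thm:rigid}
Let $k_\nu\in(0,1)$ be finitely many distinct numbers, and let $p_\nu,q_\nu\in\R^d$ satisfy the balance condition
\begin{equation}\label{eq:balance}
\sum_\nu\Phi_{k_\nu}(p_\nu,q_\nu)=0.
\end{equation}
Then there exist transfers $\eta_\nu$ from $p_\nu$ to $q_\nu$ with constant total energy $\sum_\nu E_{k_\nu}[\eta_\nu]$ if and only if every pair $(p_\nu,q_\nu)$ is $k_\nu$-matched. Moreover, in this case the $\eta_\nu$ are the canonical transfers, and
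\begin{equation}\label{eq:norms}
E_{k_\nu}[\eta_\nu]\equiv\|p_\nu\|^2,\qquad\|\psi_\nu\|\equiv\|p_\nu\|,\qquad\|\dot\psi_\nu\|\equiv k_\nu\|p_\nu\|.
\end{equation}
\end{theorem}

\begin{proof}
Consider first a single index. The function $g=\|\psi\|^2$ has the form $g_0+\real(\gamma e^{2\ii kt})$ with $g_0\in\R$ and $\gamma\in\mathbb C$. We claim that $\gamma=0$ if and only if $(p,q)$ is $k$-matched.

If $g$ is constant, then $g(0)=g(\pi)$ and $\dot g(0)=0$, which is~\eqref{eq:matched} by~\eqref{eq:gdot}. Conversely, \eqref{eq:matched} gives $\dot g(0)=0$ and
\[
\|\dot\psi(0)\|^2=\frac{k^2\|\cos(\pi k)p+q\|^2}{\sin^2\pi k}=k^2\|p\|^2.
\]
So $\ddot g(0)=0$ as well, and $\gamma=0$. This proves the claim. If $\gamma=0$, then $\ddot g\equiv0$ and~\eqref{eq:Eg} give~\eqref{eq:norms} for the canonical transfer. This proves the ``if'' part.

Now suppose that the transfers $\eta_\nu$ have constant total energy. Apply $\cI$, and use Lemma~\ref{lem:identity} and~\eqref{eq:balance}. We obtain
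\[
0=\sum_\nu\int_0^\pi\frac{E_{k_\nu}[\eta_\nu-\eta_{\nu,*}]}{\sin^2t}\,dt.
\]
All integrands are nonnegative, so every $\eta_\nu$ is canonical. For each index, \eqref{eq:Eg} gives
\[
E_k[\eta_*]=g_0+\real\Big(\gamma e^{2\ii kt}\Big(1-k^2-\frac{k(1-k)}{2}e^{2\ii t}+\frac{k(1+k)}{2}e^{-2\ii t}\Big)\Big).
\]
The frequencies in this expression are $0$, $2k$, $2-2k$ and $2+2k$, and only the last one exceeds $2$. Since the $k_\nu$ are distinct, the frequency $2+2k_\nu$ occurs in the total energy with amplitude $k_\nu(1-k_\nu)|\gamma_\nu|/2$. Sinusoids of distinct frequencies are linearly independent on $[0,\pi]$. Hence $\gamma_\nu=0$ for all $\nu$, and all pairs are matched.
\end{proof}

\subsection{Realization of bilinear equations}\label{sec:realize}

We now choose a linear space of rest positions on which the balance condition~\eqref{eq:balance} holds identically, whereas the matching conditions contain~\eqref{eq:run}. For this, we pair each parameter $k$ with $1-k$.

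Let $N$ be odd and let $F_1,\dots,F_m\in\Q^{N,N}$ satisfy $\sum_jF_j=0$. We use the $2m$ indices $\nu=(j,\pm)$ and put
\[
k_j=\frac{1}{1+(j+1)^2},\qquad k_{j,+}=k_j,\quad k_{j,-}=1-k_j,\qquad\lambda_{j,+}=j+1,\quad\lambda_{j,-}=1.
\]
The numbers $k_\nu$ are distinct, and
\begin{equation}\label{eq:weights}
k_{j,+}\lambda_{j,+}^2=k_{j,-}\lambda_{j,-}^2=1-k_j.
\end{equation}
By Lemma~\ref{lem:rot}, we can compute $M_j$ and $\Omega_j$ with
\begin{equation}\label{eq:Mj}
M_j^Te^{-\pi\Omega_j}M_j=\frac{\sin\pi k_j}{1-k_j}\,F_j.
\end{equation}
Let $\Omega_{j,+}=\diag(\Omega_j,0_{2\times2})$ and $\Omega_{j,-}=\diag(\Omega_j,W)$. These matrices have size $d=10N+2$, which is a multiple of four.

Each $\kappa_\nu=1-k_\nu^2$ is a sum of four rational squares. By repeating the $4\times4$ matrix of the corresponding quaternion along the diagonal, we obtain $G_\nu\in\Q^{d,d}$ with $G_\nu^TG_\nu=\kappa_\nu I_d$. Put $\Omega=\diag(\Omega_\nu)$ and $G=\diag(G_\nu)$. Then $G^{-1}\Omega G$ is skew-symmetric. We consider the control system
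\begin{equation}\label{eq:osc}
\dot\xi=\Omega\xi+Gz,\qquad\dot z=-G^T\xi+G^{-1}\Omega Gz+w,
\end{equation}
with $\xi=(\xi_\nu)$, $z=(z_\nu)$ and $w=(w_\nu)$ in $\R^{2md}$.

Let $\cE\subset\R^{1+2md}$ be the rational subspace of all vectors $(e_1^Tv,\xi)$ such that
\begin{equation}\label{eq:E}
\xi_{j,\pm}=\lambda_{j,\pm}\,(M_jv,\,s_j),\qquad j=1,\dots,m,
\end{equation}
for some $v\in\R^N$ and $s_1,\dots,s_m\in\R^2$. We call a solution of~\eqref{eq:osc} with bounded measurable $w$ \emph{admissible with amplitude $\alpha\in\R$} if $\|\xi\|^2+\|z\|^2$ is constant and
\begin{equation}\label{eq:adm}
z(l\pi)=0,\qquad\big((-1)^l\alpha,\ \xi(l\pi)\big)\in\cE\qquad\text{for } l=0,1,2,\dots.
\end{equation}

\begin{theorem}\label{thm:realize}
The system~\eqref{eq:osc} has the following properties.
\begin{enumerate}
\item If there is an admissible solution with amplitude $\alpha\neq0$, then there is a run. If this solution also satisfies $\xi(\pi)=-\xi(0)$, then there is a constant run.
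\item An admissible solution with $z\equiv0$ has $\xi\equiv0$.
\item From $F_1,\dots,F_m$ and a rational $C_0$, one can compute a rational $\rho$ with the following property. If there is a run with $\|v_l\|\le C_0$ for all $l$, then there is an admissible solution with amplitude $1$, analytic on each interval $(l\pi,(l+1)\pi)$, such that
\[
\|\xi(t)\|\le\rho,\qquad\|z(t)\|\le\rho|\sin t|,\qquad\|w(t)\|\le\rho|\sin t|.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $l$ and, for $t\in[0,\pi]$, put $\eta_\nu(t)=e^{-t\Omega_\nu}\xi_\nu(l\pi+t)$. On this interval, \eqref{eq:osc} is equivalent to
\begin{equation}\label{eq:frame}
z_\nu(l\pi+t)=G_\nu^{-1}e^{t\Omega_\nu}\dot\eta_\nu(t),\qquad
w_\nu(l\pi+t)=G_\nu^{-1}e^{t\Omega_\nu}\big(\ddot\eta_\nu(t)+\kappa_\nu\eta_\nu(t)\big).
\end{equation}
In particular, $\|\xi_\nu\|^2+\|z_\nu\|^2=E_{k_\nu}[\eta_\nu]$. The end points of $\eta_\nu$ are
\[
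p_\nu=\xi_\nu(l\pi),\qquad q_\nu=e^{-\pi\Omega_\nu}\xi_\nu((l+1)\pi).
\]

Suppose that $\xi(l\pi)$ and $\xi((l+1)\pi)$ have the form~\eqref{eq:E}, with parameters $(v,s_j)$ and $(v',s_j')$, respectively. Write
\[
a_j=\|M_jv\|^2+\|s_j\|^2,\qquad a_j'=\|M_jv'\|^2+\|s_j'\|^2,\qquad\beta_j=v^TF_jv'.
\]
Then $\|p_{j,\pm}\|^2=\lambda_{j,\pm}^2a_j$ and $\|q_{j,\pm}\|^2=\lambda_{j,\pm}^2a_j'$. By~\eqref{eq:Mj} and $e^{-\pi W}=-I_2$,
\[
p_{j,\pm}^Tq_{j,\pm}=\lambda_{j,\pm}^2\Big(\frac{\sin\pi k_j}{1-k_j}\beta_j\pm s_j^Ts_j'\Big).
\]
The angles $\pi k_{j,+}$ and $\pi k_{j,-}$ have equal sines and opposite cosines. Using~\eqref{eq:weights}, we get
\[
\Phi_{k_{j,\pm}}(p_{j,\pm},q_{j,\pm})=2\beta_j\pm\frac{1-k_j}{\sin\pi k_j}\Big(\cos(\pi k_j)(a_j+a_j')+2s_j^Ts_j'\Big).
\]
The sum over all indices is $4\sum_j\beta_j=0$, since $\sum_jF_j=0$. Thus~\eqref{eq:balance} always holds. Furthermore, adding and subtracting the two matching conditions shows that the pairs with indices $(j,+)$ and $(j,-)$ are both matched if and only if
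\begin{equation}\label{eq:three}
a_j=a_j',\qquad\beta_j=0,\qquad s_j^Ts_j'=-a_j\cos\pi k_j.
\end{equation}

To prove the first two statements, consider an admissible solution. It is bounded and Lipschitz, so on every interval the $\eta_\nu$ are transfers of constant total energy. By Theorem~\ref{thm:rigid}, all pairs are matched. Hence the parameters $v_l$ of the vectors in~\eqref{eq:adm} satisfy $v_l^TF_jv_{l+1}=0$ and $e_1^Tv_l=(-1)^l\alpha$. If $\alpha\ne0$, then $((-1)^lv_l/\alpha)_l$ is a run. If also $\xi(\pi)=-\xi(0)$, then we may take $v_1=-v_0$, and the constant sequence $v_0/\alpha$ is a run. This proves the first statement.

If $z\equiv0$, then each $\eta_\nu$ is constant, so $p_\nu=q_\nu$. Since $\cos\pi k_\nu\ne-1$, condition~\eqref{eq:matched} forces $p_\nu=0$. This proves the second statement.

For the third statement, compute positive rational numbers $A$ and $\rho$ with
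\[
A\ge\max_j\frac{\|M_j\|_F^2\,C_0^2}{1-\cos\pi k_j},\qquad\rho^2\ge A\sum_\nu\lambda_\nu^2.
\]
Take a run bounded by $C_0$ and replace $v_l$ by $(-1)^lv_l$, which preserves the bilinear equations. We have $A-\|M_jv_l\|^2\ge A\cos\pi k_j>0$ for all $j$ and $l$. Hence we can choose $s_{j,l}\in\R^2$, by induction on $l$, such that
\[
\|s_{j,l}\|^2=A-\|M_jv_l\|^2,\qquad s_{j,l}^Ts_{j,l+1}=-A\cos\pi k_j.
\]
Define $\xi(l\pi)$ by~\eqref{eq:E}. Then~\eqref{eq:three} holds on every interval, with $a_j=a_j'=A$. Join consecutive points by canonical transfers, and define $z$ and $w$ by~\eqref{eq:frame}. The functions $\xi$ and $z$ are continuous, and $z(l\pi)=0$. By~\eqref{eq:norms}, the energy is constant and equal to $A\sum_\nu\lambda_\nu^2$. Finally, \eqref{eq:deta} and~\eqref{eq:norms} give
\[
\|z_\nu(t)\|=\sqrt{\kappa_\nu}\,\lambda_\nu\sqrt A\,|\sin t|,\qquad\|w_\nu(t)\|=2k_\nu\sqrt{\kappa_\nu}\,\lambda_\nu\sqrt A\,|\sin t|.
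\]
Since $\kappa_\nu\le1$ and $2k_\nu\sqrt{\kappa_\nu}\le1$, this completes the proof.
\end{proof}

\section{Structured distance to asymptotic instability under time-varying perturbations}\label{sec:radius}

In this section, we embed~\eqref{eq:osc} in a DH system and prove the main result. We consider the perturbation sets
\begin{align*}
\cS_J&=\{\Delta\in\R^{r,r}:\ \Delta_H=0\},\\
\cS_d&=\{\Delta\in\R^{r,r}:\ \Delta_H\succeq0,\ R-B\Delta_HB^T\succeq0\},\\
\cS_i&=\{\Delta\in\R^{r,r}:\ R-B\Delta_HB^T\succeq0\}.
\end{align*}
They satisfy $\cS_J\subseteq\cS_d\subseteq\cS_i$. The first set perturbs only $J$, the second is the set of joint perturbations considered in~\cite{BGS21}, and the third contains all structure-preserving perturbations in~\eqref{eq:pert}. Note that $\|\Delta\|_F^2=\|\Delta_J\|_F^2+\|\Delta_R\|_F^2$.

\begin{definition}\label{def:radius}
Consider a DH system~\eqref{eq:DH}, a matrix $B\in\R^{n,r}$, and a set $\cS$ with $\cS_J\subseteq\cS\subseteq\cS_i$. The \emph{real time-varying structured stability radius} is
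\begin{multline*}
r^{\cS}_{\R,t}(J,R;B)=\inf\Big\{\sup_{t\ge0}\|\Delta(t)\|_F:\ \Delta:[0,\infty)\to\cS\text{ is bounded and measurable,}\\
\text{and some solution of~\eqref{eq:pert} does not tend to }0\Big\}.
\end{multline*}
\end{definition}

If only constant functions are allowed and $\cS=\cS_d$, then this is the real structured stability radius $r_\R^{S_d}(J,R;B)$ of~\cite{BGS21}.

\begin{theorem}\label{thm:main}
There are integers $n$ and $r$ and an algorithm with the following properties. Given a Turing machine $\cM$ and an integer $\Gamma\ge1$, it returns integer matrices $J=-J^T$ and $R\succeq0$ of size $n\times n$, and an integer matrix $B$ of size $n\times r$ and rank $r$. With $Q=I_n$, the following hold.
\begin{enumerate}
\item {\rm Constant perturbations:} the system~\eqref{eq:pert} is asymptotically stable for every constant $\Delta\in\cS_i$ with $\|\Delta\|\le\Gamma$, in particular for $\Delta=0$. It is not asymptotically stable for some constant $\Delta\in\cS_J$.
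\item {\rm Immortal machines:} if $\cM$ is immortal, then there is a piecewise analytic $\Delta:[0,\infty)\to\cS_J$, with $\operatorname{rank}\Delta(t)\le2$ and $\|\Delta(t)\|_F\le1$, for which~\eqref{eq:pert} has a solution of constant nonzero norm.
\item {\rm Mortal machines:} if $\cM$ is mortal, then there are $C,\gamma>0$ such that $\|x(t)\|\le Ce^{-\gamma t}\|x(0)\|$ for every measurable $\Delta:[0,\infty)\to\cS_i$ with $\|\Delta(t)\|\le\Gamma$ and every solution of~\eqref{eq:pert}.
\end{enumerate}
Consequently, for every $\cS_J\subseteq\cS\subseteq\cS_i$ the radius $r^{\cS}_{\R,t}(J,R;B)$ is finite. It is at most $1$ if $\cM$ is immortal, and at least $\Gamma$ if $\cM$ is mortal.
\end{theorem}

\begin{proof}
It suffices to construct rational matrices. Indeed, replacing $(J,R,B)$ by $(T^2J,T^2R,TB)$ for a common denominator $T$ only rescales time, and leaves $\cS_J$ and $\cS_i$ unchanged.

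\emph{Step 1: the system.} Compute $F_1,\dots,F_m$ and $C_0$ by Theorem~\ref{thm:runs}. Then compute $\Omega$, $G$, $\cE$ and $\rho$ as in Section~\ref{sec:realize}, and a square rational matrix $D$ with null space $\cE$. For $X=(c_1,c_2,\xi,z)\in\R^{2+4md}$, define the matrices $J_0=-J_0^T$, $B_0$ and $L$ by
\[
J_0=\begin{bmatrix}W&0&0\\0&\Omega&G\\0&-G^T&G^{-1}\Omega G\end{bmatrix},\qquad B_0^TX=z,\qquad LX=\begin{bmatrix}(\Gamma+1)z\\ D\,(c_2,\xi)\end{bmatrix}.
\]
Thus the equation
\begin{equation}\label{eq:core}
\dot X=J_0X+B_0w
\end{equation}
consists of~\eqref{eq:osc} and the clock $\dot c_1=c_2$, $\dot c_2=-c_1$. Compute a rational number
\begin{equation}\label{eq:K}
K\ge\sqrt2\,\Big((\Gamma+2)\rho+2\|D\|\big(1+(\|\Omega\|+1)\rho\big)\Big).
\end{equation}
Let $\ell$ be the number of rows of $L$. The state of the DH system is $x=(X,x_2,x_3,x_4)$, with $x_2,x_3\in\R^\ell$ and $x_4\in\R$, and its matrices are
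\[
J=\begin{bmatrix}J_0&L^T&0&0\\-L&0&-I_\ell&0\\0&I_\ell&0&0\\0&0&0&0\end{bmatrix},\qquad
R=\begin{bmatrix}0&0&0&0\\0&0&0&0\\0&0&I_\ell&0\\0&0&0&1\end{bmatrix},\qquad
B=\begin{bmatrix}B_0&Ke_1&0\\0&0&I_\ell\\0&0&0\\0&1&0\end{bmatrix}.
\]
Their sizes depend only on $N$ and $m$, and are therefore fixed. The first two block rows of $B$ form a matrix of full column rank, while those of $R$ vanish. So $B$ has full column rank and
\begin{equation}\label{eq:ranges}
\range(B)\cap\range(R)=\{0\}.
\end{equation}
With $y=B^Tx$ and $u=\Delta y=(w,u_2,u_3)$, the system~\eqref{eq:pert} reads
\begin{equation}\label{eq:blocks}
\begin{aligned}
\dot X&=J_0X+L^Tx_2+B_0w+Ke_1u_2,&\qquad\dot x_3&=x_2-x_3,\\
\dot x_2&=-LX-x_3+u_3,&\dot x_4&=-x_4+u_2.
\end{aligned}
\end{equation}

\emph{Step 2: solutions of constant norm.} Let $\Delta(t)\in\cS_i$ with $\|\Delta(t)\|\le\Gamma$, and let $x$ be a solution of constant nonzero norm. Then $x^T(R-B\Delta_HB^T)x=0$ almost everywhere. The matrix in this expression is positive semidefinite, so $Rx=B\Delta_Hy$. By~\eqref{eq:ranges} and continuity, $Rx\equiv0$, that is, $x_3\equiv0$ and $x_4\equiv0$.

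Now~\eqref{eq:blocks} gives $x_2\equiv0$, and then $u_2=0$ and $u_3=LX$ almost everywhere. Hence $X$ solves~\eqref{eq:core} with bounded $w$, and
\begin{equation}\label{eq:uy}
x=(X,0,0,0),\qquad y=(z,Kc_1,0),\qquad u=(w,0,LX).
\end{equation}
From $\|u\|\le\Gamma\|y\|$ we obtain
\begin{equation}\label{eq:gate}
(2\Gamma+1)\|z\|^2+\|D\,(c_2,\xi)\|^2\le\Gamma^2K^2c_1^2.
\end{equation}
This holds almost everywhere, and hence everywhere by continuity.

After a forward shift of time, we have $(c_1,c_2)=\alpha(\sin t,\cos t)$ for some $\alpha\in\R$. So $\|\xi\|^2+\|z\|^2$ is constant, and~\eqref{eq:gate} at $t=l\pi$ gives~\eqref{eq:adm}. Thus $(\xi,z)$ is admissible with amplitude $\alpha$. If $\alpha=0$, then~\eqref{eq:gate} gives $z\equiv0$, and Theorem~\ref{thm:realize}(2) gives $x\equiv0$, which is excluded. We conclude that $\alpha\ne0$.

\emph{Step 3: mortal machines.} If $\cM$ is mortal, then there is no run. By Step~2 and Theorem~\ref{thm:realize}(1), there is no solution of constant nonzero norm. The third statement follows from Lemma~\ref{lem:alt}, applied to the compact convex set
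\[
\{J-R+B\Delta B^T:\ \Delta\in\cS_i,\ \|\Delta\|\le\Gamma\}.
\]

\emph{Step 4: immortal machines.} We first note a converse to Step~2. Let $X$ be any solution of~\eqref{eq:core} of constant norm, and define $x,y,u$ by~\eqref{eq:uy}. Then~\eqref{eq:blocks} holds, $y=B^Tx$, and
\[
u^Ty=w^Tz=\tfrac12\tfrac{d}{dt}\|X\|^2=0.
\]
Wherever $y\ne0$, Lemma~\ref{lem:skew} provides $\Delta\in\cS_J$ with $\Delta y=u$.

If $\cM$ is immortal, then there is a run bounded by $C_0$. Take the solution given by Theorem~\ref{thm:realize}(3), together with $(c_1,c_2)=(\sin t,\cos t)$. The function $D\,(c_2,\xi)$ vanishes at all multiples of $\pi$. Since $\|G\|\le1$, it is Lipschitz with constant $\|D\|(1+(\|\Omega\|+1)\rho)$. The distance from $t$ to the nearest multiple of $\pi$ is at most $2|\sin t|$. Therefore, by~\eqref{eq:K},
\[
\sqrt2\,\|u\|\le\sqrt2\,\big(\|w\|+(\Gamma+1)\|z\|+\|D\,(c_2,\xi)\|\big)\le K|\sin t|\le\|y\|.
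\]
Define $\Delta(t)$ by Lemma~\ref{lem:skew} when $\sin t\ne0$, and set $\Delta(l\pi)=0$. This function has all the properties required in the second statement.

\emph{Step 5: constant perturbations.} Let $\Delta\in\cS_i$ be constant with $\|\Delta\|\le\Gamma$, and suppose that~\eqref{eq:pert} is not asymptotically stable. Since all solutions are bounded, there is a purely imaginary eigenvalue $\ii\omega$, and hence a nonzero solution $x(t)=\real(\hat xe^{\ii\omega t})$. Its norm is periodic and nonincreasing, so it is constant.

By Step~2, the clock has nonzero amplitude. This forces $\omega=\pm1$, and so $x(t+\pi)=-x(t)$. Theorem~\ref{thm:realize}(1) now yields a constant run, contradicting Theorem~\ref{thm:runs}(3).

Finally, choose $\xi$ with $\Omega\xi\ne0$, and put
\[
c_1=c_2=0,\qquad z=-G^{-1}\Omega\xi\ne0,\qquad w=G^T\xi-G^{-1}\Omega Gz.
\]
This is a constant solution of~\eqref{eq:core} with $y\ne0$. By the first paragraph of Step~4, it gives a nonzero equilibrium of~\eqref{eq:pert} for some constant $\Delta\in\cS_J$. This proves the first statement and completes the proof.
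\end{proof}

As a consequence, we obtain negative answers to the three tasks of Section~\ref{sec:intro}.

\begin{corollary}\label{cor:main}
Let $n$ and $r$ be as in Theorem~\ref{thm:main}, let $\cS$ be one of $\cS_J$, $\cS_d$ and $\cS_i$, and let $C\ge1$ be an integer. Consider as inputs the asymptotically stable DH systems with $Q=I_n$ and integer matrices $J,R,B$ of these sizes for which $r_*:=r^{\cS}_{\R,t}(J,R;B)$ is finite. Then no algorithm performs any one of the following on all inputs.
\begin{enumerate}
\item Return a rational number $\hat r$ with $|\hat r-r_*|\le C$.
\item Return a rational number $\hat r$ with $r_*/C\le\hat r\le Cr_*$.
\item Print a finite or infinite list of rational upper bounds for $r_*$, at least one of which is at most $Cr_*$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\Gamma=(C+1)^2$. In the first case, $\cM$ is immortal if and only if $\hat r\le C+1$. In the second case, it is immortal if and only if $\hat r\le C$. Both contradict Theorem~\ref{thm:hooper}.

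In the third case, $\cM$ is immortal if and only if the list contains a number that is at most $C$. So immortality could be confirmed in finite time. Mortality can always be confirmed in finite time as well. Indeed, by compactness of the space of configurations, a mortal machine halts within a number of steps that does not depend on the configuration, and each candidate number can be tested on finitely many tape segments. Running the two procedures in parallel again contradicts Theorem~\ref{thm:hooper}.
\end{proof}

\begin{remark}
We end the section with some comments on the scope of these results.
\begin{itemize}
\item Every terminating method that returns guaranteed lower bounds for $r_*$ is arbitrarily conservative on some systems of the fixed size $n$. This includes any test by linear matrix inequalities whose size and coefficients can be computed from the data.
\item The second statement of Theorem~\ref{thm:main} uses the Frobenius norm, and the third uses the spectral norm. Hence Corollary~\ref{cor:main} also holds if Definition~\ref{def:radius} is stated with the spectral norm.
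\item The set $\{\Delta:\Delta+\Delta^T\preceq0\}$ lies between $\cS_J$ and $\cS_i$. So the same conclusions hold for negative feedback through a real time-varying dissipative mapping in the sense of~\cite{BGS21}, that is, through a passive gain of bounded norm.
\item The function $\Delta$ of Step~4 has jumps. Its mollifications are smooth and skew-symmetric, obey the same norm bound, and converge to it locally in $L^1$. By Gronwall's inequality, they have solutions that keep half of their norm for arbitrarily long times. Thus Corollary~\ref{cor:main} also holds for smooth perturbations, provided that the radius is defined by the loss of an exponential estimate that is uniform over the perturbations.
\end{itemize}
\end{remark}

\section{Conclusion}

In this paper, we have characterized the energy-preserving transfers between rest positions that satisfy a balance condition, and we have used them to enforce arbitrary bilinear equations with a single skew-symmetric block. It follows that no algorithm approximates the real structured stability radius of DH systems under time-varying perturbations within a constant factor. This is so even in fixed dimension and with $Q=I$, although the radius for constant perturbations is computable.

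We have not tried to make the dimension small. The construction uses a rectangular restriction matrix $B$, and it uses real signals, because the clock has to pass through zero. It therefore says nothing about $B=I$ or about complex perturbations. Finding the smallest block size $r$ for which Corollary~\ref{cor:main} holds is a possible direction for future work.

\small
\begin{thebibliography}{99}

\bibitem{AMM18} N.~Aliyev, V.~Mehrmann, and E.~Mengi, \emph{Computation of stability radii for large-scale dissipative Hamiltonian systems}, arXiv:1808.03574, 2018.

\bibitem{BGS21} M.~K. Baghel, N.~Gillis, and P.~Sharma, \emph{Characterization of the dissipative mappings and their application to perturbations of dissipative-Hamiltonian systems}, arXiv:2104.01170, 2021.

\bibitem{BJN12} M.~Balde, P.~Jouan, and S.~Naciri, \emph{Stability of uniformly bounded switched systems and observability}, arXiv:1201.4078, 2012.

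\bibitem{BMPS25} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma, \emph{Computation of structured stability radii for dissipative-Hamiltonian systems}, arXiv:2511.14935, 2025.

\bibitem{BMPS26} P.~Benner, V.~Mehrmann, A.~Prajapati, and P.~Sharma, \emph{Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems}, arXiv:2605.13891, 2026.

\bibitem{BBKT01} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis, \emph{The stability of saturated linear dynamical systems is undecidable}, J. Comput. System Sci., 62 (2001), pp.~442--462.

\bibitem{BT00} V.~D. Blondel and J.~N. Tsitsiklis, \emph{The boundedness of all products of a pair of matrices is undecidable}, Systems Control Lett., 41 (2000), pp.~135--140.

\bibitem{GO09} L.~Gurvits and A.~Olshevsky, \emph{On the NP-hardness of checking matrix polytope stability and continuous-time switching stability}, IEEE Trans. Automat. Control, 54 (2009), pp.~337--341.

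\bibitem{HP05} D.~Hinrichsen and A.~J. Pritchard, \emph{Mathematical Systems Theory I}, Springer, Berlin, 2005.

\bibitem{Hoo66} P.~K. Hooper, \emph{The undecidability of the Turing machine immortality problem}, J. Symbolic Logic, 31 (1966), pp.~219--234.

\bibitem{MMT08} D.~S. Mackey, N.~Mackey, and F.~Tisseur, \emph{Structured mapping problems for matrices associated with scalar products. Part I: Lie and Jordan algebras}, SIAM J. Matrix Anal. Appl., 29 (2008), pp.~1389--1410.

\bibitem{MMS16} C.~Mehl, V.~Mehrmann, and P.~Sharma, \emph{Stability radii for linear Hamiltonian systems with dissipation under structure-preserving perturbations}, SIAM J. Matrix Anal. Appl., 37 (2016), pp.~1625--1654.

\bibitem{MMS17} C.~Mehl, V.~Mehrmann, and P.~Sharma, \emph{Stability radii for real linear Hamiltonian systems with perturbed dissipation}, BIT, 57 (2017), pp.~811--843.

\bibitem{Moo90} C.~Moore, \emph{Unpredictability and undecidability in dynamical systems}, Phys. Rev. Lett., 64 (1990), pp.~2354--2357.

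\bibitem{Qiu95} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young, and J.~C. Doyle, \emph{A formula for computation of the real stability radius}, Automatica, 31 (1995), pp.~879--890.

\bibitem{SLL26} I.~O. Shevchenko, J.~Liu, and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434, 2026.

\bibitem{Tar51} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, Berkeley, 1951.

\bibitem{US27} \emph{Uniform stability of continuous-time switched linear systems is undecidable}, preprint, arXiv:2612.44214.

\bibitem{Ven66} G.~Venezian, \emph{Terrestrial brachistochrone}, Amer. J. Phys., 34 (1966), p.~701.

\bibitem{Wir98} F.~Wirth, \emph{On the calculation of time-varying stability radii}, Internat. J. Robust Nonlinear Control, 8 (1998), pp.~1043--1058.

\end{thebibliography}

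\end{document}
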